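\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}
\title{The cost of positivity for SPDEs with space-mean dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much control is needed to keep a population nonnegative when it
follows a linear stochastic heat equation with space-mean growth and
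space-mean noise in a bounded smooth domain. With zero Dirichlet data, the
only such strategy of finite expected total effort is to harvest everything
at time zero. With boundary density $\eps\downarrow0$, the least expected
amount of restocking is asymptotic to a positive constant times
$\sqrt{\log(1/\eps)}$, and we give a variational formula for the constant.
The main tool is a boundary law for reflected stochastic heat equations in
any dimension, driven by finitely many Brownian motions with a sufficiently
regular and integrable coefficient $\sigma$. Almost surely, the part of the
reflection measure at distance more than $\eps$ from the boundary, divided by
$\sqrt{\log(1/\eps)}$, converges to $\frac{\sqrt2}{\pi}|\sigma|\,dS\,dt$.
We also prove a matching lower bound, in expectation, for arbitrary controls.
\end{abstract}

\section{Introduction}

Our question comes from the fishery model in the introduction of Agram,
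Hilbert and {\O}ksendal \cite{AHO2}; see also \cite{AHO1}. The lake is a
bounded connected open set $D\subset\R^d$, which we take to have $C^\infty$
boundary, and the density of fish satisfies
\begin{equation}\label{model}
\begin{cases}
du=\big[\tfrac12\Delta u+\alpha\bar u\big]dt+\bar u\,\beta\cdot dB(t)+d\xi
 &\text{in }(0,T)\times D,\\
u(0,\cdot)=b+u_0&\text{in }D,\\
u=b&\text{on }(0,T)\times\partial D.
\end{cases}
\end{equation}
The space-mean is taken over the ball $K_\theta=\{|y|<\theta\}$, $\theta>0$:
\[
\bar u(t,x)=\frac1{|K_\theta|}\int_{(x+K_\theta)\cap D}u(t,y)\,dy .
\]
Here $B$ is an $m$-dimensional Brownian motion, $\alpha\ge0$,
$\beta\in\R^m\setminus\{0\}$, and $b\in[0,1]$ is the density at the shore.
The function $u_0$ is Lipschitz, positive in $D$ and zero on $\partial D$.
The singular control $\xi$ is an adapted signed measure on
$Q=[0,T)\times D$. Its negative part is harvesting and its positive part is
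restocking.

A density should be nonnegative. But the noise in \eqref{model} acts even at
points without fish, provided there are fish nearby. So we ask:
\emph{how much control does it take to keep $u\ge0$?}

Put $\kappa=\sqrt2/\pi$, and let $dS$ be surface measure on $\partial D$
(counting measure if $d=1$). We prove the following.
\begin{itemize}
\item If $b=0$, exactly one control with $\E|\xi|(Q)<\infty$ keeps $u\ge0$.
It removes all the fish at time zero (Theorem \ref{rigid}).
\item If $b=\eps\downarrow0$, the least expected mass $V(\eps)$ of a control
$\xi\ge0$ that keeps $u\ge0$ satisfies
\[
V(\eps)\sim\kappa|\beta|\,\Lambda\,\sqrt{\log(1/\eps)} .
\]
Here $\Lambda\in(0,\infty)$ is the limit of the infimum of
$\E\int_0^T\!\int_{\partial D}\bar u\,dS\,dt$ over the same controls
(Theorem \ref{value}).
\item If $b=0$ and $\xi=\eta$ is the measure that reflects $u$ at zero, then
almost surely, as $\eps\downarrow0$,
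\begin{equation}\label{law}
\frac{\one_{\{\dist(x,\partial D)>\eps\}}\,\eta(dt,dx)}{\sqrt{\log(1/\eps)}}
\longrightarrow\kappa|\beta|\,\bar u(t,x)\,dS(x)\,dt
\end{equation}
weakly on $[0,T]\times\overline D$ (Theorem \ref{reflmodel}).
\end{itemize}

\begin{remark}
These effects are caused by the space-mean in the noise, and they occur for
every $\theta>0$. With the pointwise noise $u\,\beta\cdot dB$, which is used
in Section 3 of \cite{AHO2}, the uncontrolled solution is nonnegative. Our
results do not concern that variant.
\end{remark}

The law \eqref{law} is a case of a theorem on reflected stochastic heat
equations with a general predictable noise coefficient, subject to
regularity and moment conditions (Theorem \ref{suff}). The closest earlier
result is due to Zambotti \cite{Za}. For the equation of Nualart and Pardoux
\cite{NP}, with additive space-time white noise on $(0,1)$, he proved that
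\[
\sqrt\eps\int_0^{1/2}\Big(1\wedge\frac x\eps\Big)\,\eta([0,t],dx)
\longrightarrow\sqrt{2/\pi}\;t\qquad\text{in probability}.
\]
This answered their question whether $\eta$ has finite mass. His proof uses
the Dirichlet form of the process and its invariant law, the Bessel bridge.
For function-valued noise in domains of $\R^d$, Denis, Matoussi and Zhang
\cite{DMZ} construct $\eta$ as a Radon measure. To our knowledge its
behaviour at the boundary has not been determined for such noise, even for
$du=\frac12u_{xx}dt+dB+d\eta$ on an interval.

Two qualitative facts behind our results are known. Invariance of the
positive cone requires the noise to vanish where the solution does
\cite{Mi}. Also, noise that is incompatible with a Dirichlet condition
reduces boundary regularity \cite{Fl,Kr,Ge}.

As in \cite{Za}, we measure the mass of a control with a cutoff at distance
$\eps$ from the boundary. The new step is to compare the solution of the
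obstacle problem, at each point, with the maximum of a single real
martingale. This needs neither an invariant measure nor a comparison
principle for \eqref{model}. Section 2 treats a general noise coefficient
and Section 3 returns to the lake. The existence results used along the way
are proved in Section 4.

\section{The restocking problem}

We work on a filtered probability space satisfying the usual conditions.
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The norms
$|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_\Lip$ refer to the space variable,
and the last includes the supremum norm. The parabolic boundary of $Q$ is
$\partial_pQ=(\{0\}\times\overline D)\cup([0,T]\times\partial D)$.

Fix $\rho\in C^\infty(\overline D)$, positive in $D$ and equal to
$\dist(\cdot,\partial D)$ near $\partial D$. Let $\phi$ solve $-\Delta\phi=1$
in $D$ with $\phi=0$ on $\partial D$. By Hopf's lemma, $\phi$ and $\rho$ are
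comparable. Throughout, $\eps$ is small in terms of $D$ and $T$, and
\[
\ell=\log(1/\eps),\qquad\lambda=\lambda(x)=\log(1/\rho(x)).
\]
Estimates involving $\lambda$ are meant for $x$ near $\partial D$. Constants
$C$ may depend on the fixed data, exponents and test functions, but never on
$\eps$. They do not depend on the noise coefficient $\sigma$ below unless we
say so.

Let $P_s$ be the Dirichlet semigroup of $\frac12\Delta$. Its kernel satisfies
\cite[Ch.~IV, Thm.~16.3]{LSU}
\begin{equation}\label{gauss}
|\partial_s^i\nabla_x^jp_s(x,y)|\le Cs^{-(d+2i+j)/2}e^{-|x-y|^2/(Cs)},
\qquad 2i+j\le2,\quad 0<s\le T.
\end{equation}
Let $k(\rho,s)=\operatorname{erf}(\rho/\sqrt{2s})$, the survival probability
on a half-line. It is comparable to $1\wedge(\rho/\sqrt s)$, and for
$s\ge\rho^2$ it equals $\sqrt{2/\pi}\,\rho s^{-1/2}(1+O(\rho^2/s))$. Hence
\begin{equation}\label{kint}
\int_0^\delta k(\rho,s)^2ds
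=\rho^2\Big(\frac2\pi\log\frac\delta{\rho^2}+O(1)\Big),\qquad\delta\ge\rho^2.
\end{equation}
For $|f|_\infty\le1$, $0<s\le s'\le T$ and $0<\gamma<1$, \eqref{gauss} gives
\begin{align}
|P_sf(x)|&\le Ck(\rho(x),s),\label{H1}\\
|P_sf(x)-P_{s'}f(x')|&\le Cs^{-\gamma/2}\big(|x-x'|+|s-s'|^{1/2}\big)^\gamma,
\label{H2}\\
\Big|\frac{P_sf(x)}{\phi(x)}-\frac{P_{s'}f(x')}{\phi(x')}\Big|
&\le C\Big(\frac{|x-x'|}{s}+\frac{|s-s'|}{s^{3/2}}\Big).\label{H3}
\end{align}
For \eqref{H3}, note that a function $F$ vanishing on $\partial D$ satisfies
$|F/\phi|_\Lip\le C|F|_{C^2}$ and $|F/\phi|_\infty\le C|F|_{C^1}$. Apply the
first bound to $P_sf$ and the second to
$\partial_sP_sf=P_{s/2}(\frac12\Delta P_{s/2}f)$.

\paragraph{The state.}
Let $\sigma$ be a predictable $C(\overline D;\R^m)$-valued process, set equal
to zero at negative times. Put $\Sigma=\sup_{t\le T}|\sigma(t)|_\infty$ and
\[
\nn\sigma=\E\Sigma+\E\int_0^T|\sigma(t)|_\Lip\,dt
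+\sup_{h>0}h^{-1/4}\,\E\int_0^T|\sigma(t)-\sigma(t-h)|_\infty\,dt .
\]
The condition $\nn\sigma<\infty$ allows jumps in time, which singular
controls will produce. For a measure $\mu$ on $Q$ and
$\psi\in C(\overline Q)$, define
\begin{gather*}
Z(t)=\int_0^tP_{t-r}\sigma(r)\cdot dB(r),\qquad
U\mu(t,x)=\int_{[0,t)\times D}p_{t-r}(x,y)\,\mu(dr,dy),\\
\Gamma(\psi)=\int_0^T\!\!\int_{\partial D}\psi\,|\sigma|\,dS\,dt .
\end{gather*}
The equation $du=(\frac12\Delta u+f)dt+\sigma\cdot dB+d\xi$, with the initial
and boundary data of \eqref{model}, has the mild form
\begin{equation}\label{state}
u=b+u_f+Z+U\xi,\qquad u_f(t)=P_tu_0+\int_0^tP_{t-r}f(r)\,dr .
\end{equation}
Since $u_0\le C\phi$ and $P_t\phi\le\phi$, \eqref{H1} gives
\begin{equation}\label{drift}
|u_f|\le C(1+\sup|f|)\,\phi .
\end{equation}
We want the smallest mass of a measure $\xi\ge0$ for which $u\ge0$. We first
record a standard estimate.

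\begin{lemma}\label{conv}
Let $1\le p<\infty$, $0<\gamma<1$ and $\|\Sigma\|_p<\infty$. Then $Z$ has a
continuous version on $\overline Q$ that vanishes on $\partial_pQ$. Let $H_t$
be its $\gamma$-H\"older constant on $[0,t]\times\overline D$ for the distance
$\mathrm d=|x-x'|+|s-s'|^{1/2}$. For all large $q$,
\[
\|H_t\|_p\le C\Big\|\Big(\int_0^t|\sigma(r)|_\infty^q\,dr\Big)^{1/q}\Big\|_p .
\]
\end{lemma}

\begin{proof}
Fix $\gamma'\in(\gamma,1)$ and take $q>p$ with $\gamma'<1-2/q$. The
Burkholder--Davis--Gundy (BDG) inequality, \eqref{H2} and H\"older's
inequality give
\[
\E|Z(s,x)-Z(s',x')|^q\le C\,\mathrm d^{\gamma'q}\,
\E\int_0^T|\sigma(r)|_\infty^q\,dr .
\]
Apply this and Kolmogorov's criterion to $\sigma\one_{[0,\tau]}$, where
$\tau\le T$ is a stopping time and $q$ is large. We get
$\E H_\tau^q\le C\E\int_0^\tau|\sigma|_\infty^q\,dr$. By localization, $Z$ is
H\"older continuous with an exponent larger than $\gamma$, so $H$ is
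continuous. Lenglart's inequality \cite[Prop.~IV.4.7]{RY}, with exponent
$p/q$, now gives the claim.
\end{proof}

\paragraph{Reflection.}
An \emph{obstacle} is a function $g\in C(\overline Q)$ with $g\le0$ on
$\partial_pQ$. Let $X$ be an auxiliary Brownian motion in $\R^d$, started at
$x$ under $\mathbf P_x$, with exit time $\tau_D$ from $D$. Put
\begin{equation}\label{R}
Rg(t,x)=\sup_{\tau\le t\wedge\tau_D}\mathbf E_x\,g^+(t-\tau,X_\tau),
\end{equation}
where $\tau$ runs over stopping times of $X$. By Lemma \ref{obst},
$Rg=U\eta\ge g$ for a measure $\eta\ge0$ carried by $\{Rg=g\}$. We call
$\eta$ the \emph{reflection measure of $g$}. Reflecting \eqref{state} at zero
corresponds to $g=-b-u_f-Z$. Since $\phi$ is superharmonic, for any constant
$Y\ge0$ we have
\begin{equation}\label{Rprop}
0\le Rg\le\sup g^+,\qquad
g\le g'+Y\phi\ \Longrightarrow\ Rg\le Rg'+Y\phi .
\end{equation}

For fixed $(t,x)$, consider the continuous martingale
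\[
N_s=P_{t-s}Z(s)(x)=\int_0^sP_{t-r}\sigma(r)(x)\cdot dB(r),\qquad 0\le s\le t,
\]
with $N_s=0$ for $s<0$, and put
\[
M(t,x)=\max_{0\le s\le t}(-N_s).
\]
By BDG, \eqref{H1} and \eqref{kint},
\begin{equation}\label{Mbound}
\|M(t,x)\|_2\le C\|\Sigma\|_2\,\rho\sqrt\lambda .
\end{equation}
For every measure $\mu\ge0$ and every $b\ge0$,
\begin{equation}\label{below}
b+Z+U\mu\ge0\ \text{ a.e.\ in }Q\quad\Longrightarrow\quad U\mu\ge M-b .
\end{equation}
Indeed, $U\mu(t,x)\ge P_{t-s}U\mu(s)(x)\ge-N_s-b$ for almost every $s<t$, and
$N$ is continuous.

\paragraph{Measuring mass.}
Define
\[
\chi_\eps=1-(1-\phi/\eps)_+^3,\qquad
\nu_\eps=-\tfrac12\Delta\chi_\eps,\qquad
\Phi_\eps(F)=\int_0^T\!\!\int_DF\,\nu_\eps\,dx\,dt .
\]
A direct computation gives
$0\le\nu_\eps\le C\eps^{-2}\one_{\{\phi<\eps\}}$. Therefore, for $|c|\le1$,
\begin{equation}\label{nu1}
\int_D\nu_\eps\le\frac C\eps,\qquad
\int_D|\lambda-\ell|\,\rho\nu_\eps\le C,\qquad
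\int_D\lambda^c\rho\nu_\eps\le C\ell^c .
\end{equation}
For Lipschitz $f$, two integrations by parts give
\begin{equation}\label{nu2}
\begin{split}
\int_Df\rho\nu_\eps
&=\frac12\int_D\rho\,\nabla f\cdot\nabla\chi_\eps
+\frac12\int_Df\,\nabla\rho\cdot\nabla(\chi_\eps-1)\\
&=\frac12\int_{\partial D}f\,dS+O(\eps|f|_\Lip).
\end{split}
\end{equation}
Let $\psi\in C^2(\overline Q)$ and $\Psi=\psi\chi_\eps$. Dynkin's formula reads
\[
\Psi(r)=P_{T-r}\Psi(T)-\int_r^TP_{t-r}(\partial_t+\tfrac12\Delta)\Psi(t)\,dt .
\]
We integrate it against a measure $\mu\ge0$. For $\psi=1$ this yields
\begin{equation}\label{mass1}
\Phi_\eps(U\mu)\le\int\chi_\eps\,d\mu .
\end{equation}
For general $\psi$, the function
$(\partial_t+\frac12\Delta)\Psi+\psi\nu_\eps$ is bounded in $L^1(Q)$
uniformly in $\eps$. So if $U\mu$ is bounded, then
\begin{equation}\label{mass2}
\Big|\int\psi\chi_\eps\,d\mu-\Phi_\eps(\psi\,U\mu)\Big|\le C\sup U\mu .
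\end{equation}

\subsection{A sufficient amount of restocking}

We compute the mass of the reflection measure with the help of three lemmas.
The first flattens the boundary, the second averages $M$ over time, and the
third shows that \eqref{below} is nearly an equality under reflection.

\begin{lemma}\label{flat}
For Lipschitz $f$, $x\in D$ and $0<s\le T$,
\[
|P_sf(x)-f(x)k(\rho(x),s)|\le C|f|_\Lip\,\rho(x).
\]
\end{lemma}

\begin{proof}
Extend $f$ to a bounded Lipschitz function on $\R^d$, and let $f_s$ be its
heat evolution in $\R^d$. The function $F(s,x)=f_s(x)k(\rho(x),s)$ is bounded,
vanishes on $\partial D$, and tends to $f$ in $D$ as $s\downarrow0$. Moreover,
\[
(\partial_s-\tfrac12\Delta)F
=-\big(\nabla f_s\cdot\nabla\rho+\tfrac12f_s\Delta\rho\big)k_\rho
+\tfrac12f_s\big(1-|\nabla\rho|^2\big)k_{\rho\rho}.
\]
Since $|\nabla\rho|=1$ near $\partial D$, the right side is bounded by
$C|f|_\Lip s^{-1/2}$. Duhamel's formula and \eqref{H1} give
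\[
|F(s,x)-P_sf(x)|\le C|f|_\Lip\,\rho(x)\int_0^s\frac{dr}{\sqrt{r(s-r)}}
=C\pi|f|_\Lip\,\rho(x).
\]
Finally, $|f_s-f|\le C|f|_\Lip\sqrt s$ and $k\le C\rho/\sqrt s$.
\end{proof}

\begin{lemma}\label{lln}
Let $A=\nn\sigma<\infty$, $\psi\in C^2(\overline Q)$ and $0<a<1$. Then
\begin{align}
\E\big|\Phi_\eps(\psi M)-\kappa\sqrt\ell\;\Gamma(\psi)\big|&\le CA\ell^{a},
\label{lln1}\\
\E\Phi_\eps(M)&\ge\kappa\sqrt\ell\;\E\Gamma(1)-CA\ell^{-1/4}.\label{lln2}
\end{align}
\end{lemma}

\begin{proof}
Fix $x\in D$ with $\phi(x)<\eps$. Write $k(s)=k(\rho(x),s)$ and
$\delta=\lambda^{-8}$, so that $\rho^2\le\delta<T$. Define
\begin{align*}
M_1(t)&=\max_{t-\delta\le s\le t}\,(N_{t-\delta}-N_s),\\
M_2(t)&=\max_{t-\delta\le s\le t}
\Big(-\int_{t-\delta}^sk(t-r)\,\sigma(t-\delta,x)\cdot dB(r)\Big).
\end{align*}
In particular, $M_2(t)=0$ for $t<\delta$.

\emph{Step 1: freezing the coefficient.}
The two integrands differ by
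\[
e(t,r)=P_{t-r}\sigma(r)(x)-k(t-r)\sigma(t-\delta,x).
\]
By \eqref{H1}, $|e|\le C\Sigma k(t-r)$. By Lemma \ref{flat},
\[
|e|\le C\rho|\sigma(r)|_\Lip+k(t-r)|\sigma(r)-\sigma(t-\delta)|_\infty .
\]
Bound $|e|^2$ by the product of these two estimates. Apply BDG, and then the
Cauchy--Schwarz inequality on $[0,T]\times\Omega$. This gives
\begin{align*}
\E\int_0^T|M_1-M_2|\,dt
&\le C(\E\Sigma)^{1/2}
\Big(A\int_0^\delta\big[\rho k(s)+\delta^{1/4}k(s)^2\big]ds\Big)^{1/2}\\
&\le CA\rho\,\big(\delta^{1/2}+\delta^{1/4}\lambda\big)^{1/2}
\le CA\rho\lambda^{-1/2}.
\end{align*}

\emph{Step 2: averaging.}
Let $v^2=\int_0^\delta k(s)^2ds$. By the reflection principle, the law of
$M_2(t)$ given $\mathcal F_{t-\delta}$ is that of $v|\sigma(t-\delta,x)|$
times the modulus of a standard normal variable. Thus
\[
G(t)=\psi(t,x)\Big(M_2(t)-\sqrt{2/\pi}\;v\,|\sigma(t-\delta,x)|\Big)
\]
is $\mathcal F_t$-measurable. Given $\mathcal F_{t-\delta}$, it has mean zero
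and variance at most $Cv^2\Sigma^2$.

For each $s\in[0,\delta)$, the variables $G(s+j\delta)$ with $s+j\delta\le T$
are therefore martingale differences. The $L^1$ norm of a martingale started
at zero is at most a universal constant times that of its conditional square
function \cite{Bu}. Integrating over $s$, we get
\[
\E\Big|\int_0^TG(t)\,dt\Big|\le C\delta\sqrt{T/\delta}\;v\,\E\Sigma
\le CAv\sqrt\delta .
\]
Replacing $\sigma(t-\delta,x)$ by $\sigma(t,x)$ in $G$ adds an error of at
most $CAv\delta^{1/4}$. By \eqref{kint},
$v^2=\rho^2(\frac4\pi\lambda+O(\log\lambda))$, so
\[
\sqrt{2/\pi}\;v=\rho\big(2\kappa\sqrt\lambda+O(\lambda^{-1/4})\big).
\]
With $I(x)=\int_0^T\psi(t,x)|\sigma(t,x)|\,dt$, Steps 1 and 2 show that
\begin{equation}\label{point}
\E\Big|\int_0^T\psi(t,x)M_1(t)\,dt-2\kappa\rho\sqrt\lambda\,I(x)\Big|
\le CA\rho\lambda^{-1/4}.
\end{equation}

\emph{Step 3: integration in $x$.}
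We have $\E|I|_\Lip\le CA$. By \eqref{nu1} and \eqref{nu2},
\[
\int_D2\kappa\rho\sqrt\lambda\,I\,\nu_\eps\,dx
=\kappa\sqrt\ell\;\Gamma(\psi)+O\big(\ell^{-1/2}|I|_\Lip\big).
\]
Since $M\ge M_1-N_{t-\delta}$ and $\E N_{t-\delta}=0$, we have
$\E M\ge\E M_1$. Integrating \eqref{point} against $\nu_\eps$, with $\psi=1$,
proves \eqref{lln2}. For \eqref{lln1} we use in addition that
\[
\E|M-M_1|\le\E\max_{s\le t-\delta}|N_s|
\le CA\rho\sqrt{\log(T/\delta)}\le CA\rho\lambda^a .\qedhere
\]
\end{proof}

\begin{lemma}\label{stop}
Suppose that $\Sigma$ has moments of all orders, and let $W=R(-Z)$. Then
$W\ge M$. For every $a\in(0,1)$ there is $q<\infty$ such that
\[
\|W(t,x)-M(t,x)\|_2\le C\|\Sigma\|_q\,\rho(x)\lambda(x)^a,\qquad 0\le t\le T.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{below}. Fix $(t,x)$ and put $c=a/2$. Let
\begin{gather*}
r_j=2^j\rho(x),\qquad t_j=(t-2r_j^2)^+,\\
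Q_j=\{(s,y)\in[0,t]\times\overline D:\ t-s\le r_j^2,\ |y-x|\le r_j\}
\end{gather*}
for $0\le j\le J$, where $J$ is the first index with
$r_J\ge\operatorname{diam}D+\sqrt T$. Then $J+1\le C\lambda$ and
$Q_J=[0,t]\times\overline D$.

We claim that, for large $q$, there are random variables $\Theta_j\ge0$ with
$\|\Theta_j\|_q\le C\|\Sigma\|_q$ such that
\begin{equation}\label{box}
-Z(s,y)\le\frac{M(t,x)}{\phi(x)}\,\phi(y)+\Theta_j\,r_j^{c}\,\phi(y)^{1-c}
\qquad\text{on }Q_j .
\end{equation}
To prove this, separate the noise before and after $t_j$. Write
$Z=\phi\,O_j+Z_j$, where
\[
O_j(s,y)=\int_0^{t_j}\frac{P_{s-r}\sigma(r)(y)}{\phi(y)}\cdot dB(r),\qquad
Z_j(s,y)=\int_{t_j}^sP_{s-r}\sigma(r)(y)\cdot dB(r).
\]
If $t_j=0$, then $O_j=0$. Otherwise $s-t_j\ge r_j^2$ on $Q_j$. In both cases
BDG and \eqref{H3} give, on $Q_j$,
\[
\|O_j(s,y)-O_j(s',y')\|_q
\le C\|\Sigma\|_q\Big(\frac{|y-y'|}{r_j}+\frac{|s-s'|}{r_j^2}\Big).
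\]
Let $Q_j'$ be defined like $Q_j$, but with $|y-x|\le3r_j$. For
$\gamma=1-c/2$, BDG and \eqref{H2} give, on $Q_j'$,
\[
\|Z_j(s,y)-Z_j(s',y')\|_q
\le C\|\Sigma\|_q\,r_j^{1-\gamma}\big(|y-y'|+|s-s'|^{1/2}\big)^\gamma .
\]
Rescale the boxes to unit size and apply Kolmogorov's criterion, whose
chaining proof gives the same constant for all subsets of a fixed box. For
large $q$, the following two quantities have $L^q$ norm at most
$C\|\Sigma\|_q$: the oscillation of $O_j$ on $Q_j$, and $r_j^{-c}$ times the
$(1-c)$-H\"older constant of $Z_j$ on $Q_j'$.

Now $O_j(t,x)=N_{t_j}/\phi(x)\ge-M(t,x)/\phi(x)$, and $\phi\le Cr_j$ on $Q_j$.
If $(s,y)\in Q_j$ and $y^*$ is a boundary point nearest to $y$, then
$(s,y^*)\in Q_j'$ and $Z_j(s,y^*)=0$. Together these facts prove \eqref{box}.

Let $\tau\le t\wedge\tau_D$ be any stopping time of $X$, and let $j(\tau)$ be
the least $j$ with $(t-\tau,X_\tau)\in Q_j$. By \eqref{H1},
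$\mathbf P_x(\tau>s)\le C\rho(x)/\sqrt s$ for all $s>0$. Hence
\[
\mathbf E_x|X_{\tau\wedge r^2}-x|^2=d\,\mathbf E_x(\tau\wedge r^2)
\le C\rho(x)\,r .
\]
With Chebyshev's inequality, these two bounds give
$\mathbf P_x(j(\tau)>j)\le C\rho(x)/r_j$. Summing over $j$, we get
$\mathbf E_x\,r_{j(\tau)}\le C\rho(x)\lambda$. We also have
$\mathbf E_x\phi(X_\tau)\le\phi(x)$.

The right side of \eqref{box} is nonnegative, so it also bounds $(-Z)^+$.
Insert it in \eqref{R} and use H\"older's inequality:
\[
W(t,x)\le M(t,x)+C\rho(x)\lambda^{c}\max_{j\le J}\Theta_j .
\]
Finally, $\|\max_j\Theta_j\|_q\le C\lambda^{1/q}\|\Sigma\|_q$, and we may take
$q\ge1/c$.
\end{proof}

\begin{theorem}[Boundary law for the reflection measure]\label{suff}
Suppose that $\nn\sigma<\infty$, and that $\Sigma$ and a random variable
$Y\ge0$ have moments of all orders. Let $\eta$ be the reflection measure of a
random obstacle $g$.
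\begin{description}
\item[(i)] Suppose that $|g+Z|\le Y\phi$. Then for $\psi\in C^2(\overline Q)$
and $0<a<1$,
\begin{equation}\label{rate}
\E\Big|\int_{\{\rho>\eps\}}\psi\,d\eta-\kappa\sqrt\ell\;\Gamma(\psi)\Big|
\le C\ell^a .
\end{equation}
Almost surely,
$\ell^{-1/2}\int_{\{\rho>\eps\}}\psi\,d\eta\to\kappa\Gamma(\psi)$ as
$\eps\downarrow0$, for all $\psi\in C(\overline Q)$.
\item[(ii)] Suppose that $g\le-\eps-Z+Y\phi$. Then for $0<\gamma<1$,
\[
\E\,\eta(Q)\le\gamma^{-1}\kappa\sqrt\ell\;\E\Gamma(1)+C\ell^{1/4}.
\]
\end{description}
The constants depend on $\sigma$, $Y$ and $g$ only through upper bounds for
$\nn\sigma$ and for finitely many moments of $\Sigma$ and $Y$.
\end{theorem}

\begin{proof}
(i) By \eqref{Rprop}, $|U\eta-W|\le Y\phi$ and $\sup U\eta\le\sup|Z|+CY$.
Combining \eqref{nu1}, \eqref{mass2} and Lemmas \ref{conv}, \ref{lln} and
\ref{stop}, we obtain
\begin{equation}\label{smooth}
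\E\Big|\int\psi\chi_\eps\,d\eta-\kappa\sqrt\ell\;\Gamma(\psi)\Big|\le C\ell^a .
\end{equation}
We have $1\wedge(\phi/\eps)\le\chi_\eps\le1\wedge(3\phi/\eps)$. It follows
that both $\chi_\eps$ and $\one_{\{\rho>\eps\}}$ lie between
\[
\chi_{\ell\eps}-C\ell^{-1}\chi_\eps\qquad\text{and}\qquad\chi_{\eps/\ell}.
\]
By \eqref{smooth} with $\psi=1$, the expected $\eta$-integrals of these two
bounds differ by at most $C\ell^a$. This proves \eqref{rate}.

Take $a=1/4$. The Borel--Cantelli lemma gives almost sure convergence along
$\ell=n^8$. For $\psi\ge0$ the integral is monotone in $\eps$, and
$(n+1)^8/n^8\to1$, so the convergence holds as $\eps\downarrow0$. We conclude
by using a countable family of such $\psi$ that contains $1$ and has dense
span in $C(\overline Q)$.

(ii) By Lemma \ref{conv}, $H=\sup_Q(|Z|+Y\phi)/\phi^\gamma$ is square
integrable. On the set that carries $\eta$ we have $g=Rg\ge0$, and hence
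$\eps\le H\phi^\gamma$. For $n\ge1$ put
\[
\eps_n=\eps^{n/\gamma^2},\qquad E_n=\{H\le\eps^{1-n/\gamma}\}.
\]
On $E_n$ the measure $\eta$ is carried by $\{\phi\ge\eps_n\}$, where
$\chi_{\eps_n}=1$. So \eqref{Rprop} and \eqref{mass2} give
\[
\eta(Q)\le F_n:=\Phi_{\eps_n}(W)+C(\sup|Z|+Y)\qquad\text{on }E_n .
\]
By \eqref{Mbound} and Lemma \ref{stop}, $\|F_n\|_2\le C\sqrt{n\ell}$. By
Chebyshev's inequality, $\mathbb P(E_n^c)^{1/2}\le C\eps^{n/\gamma-1}$.
Therefore
\[
\E\,\eta(Q)\le\E F_1+\sum_{n\ge1}\|F_{n+1}\|_2\,\mathbb P(E_n^c)^{1/2}
\le\E F_1+C .
\]
Since $\log(1/\eps_1)=\ell/\gamma^2$, Lemmas \ref{lln} and \ref{stop} give the
stated bound for $\E F_1$.
\end{proof}

\subsection{A necessary amount of restocking}

In the space-mean model $\sigma$ depends on the control, and $\nn\sigma$ may
be as large as the cost itself. We therefore need a lower bound in which
$\nn\sigma$ is multiplied by a factor tending to zero.

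\begin{theorem}[Lower bound for all controls]\label{nec}
Suppose that $\nn\sigma<\infty$. Let $\mu\ge0$ be a random measure on $Q$, not
necessarily adapted, such that almost surely $\eps+Z+U\mu\ge0$ a.e.\ in $Q$.
Then
\[
\E\,\mu(Q)\ge\kappa\sqrt\ell\;\E\Gamma(1)-C\nn\sigma\,\ell^{-1/4}-C,
\]
where $C$ depends only on $D$, $T$ and $m$.
\end{theorem}

\begin{proof}
By \eqref{mass1}, \eqref{below} and \eqref{nu1},
\[
\mu(Q)\ge\Phi_\eps(U\mu)\ge\Phi_\eps(M)-\eps\,\Phi_\eps(1)\ge\Phi_\eps(M)-C .
\]
Take expectations and apply \eqref{lln2}.
\end{proof}

\section{Application to Harvesting and Restocking}

We return to \eqref{model}, under the assumptions of the Introduction. A
\emph{strategy} is a random signed measure $\xi$ on $Q$ such that
$\E|\xi|(Q)<\infty$ and, for each $t$, its restriction to $[0,t]\times D$ is
$\mathcal F_t$-measurable. Put
\[
\K v(t)=\alpha\int_0^tP_{t-r}\bar v(r)\,dr
+\int_0^tP_{t-r}\bar v(r)\,\beta\cdot dB(r).
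\]
The \emph{state} of $\xi$ is the solution of
\begin{equation}\label{mild}
u=b+P_tu_0+\K u+U\xi
\end{equation}
given by Theorem \ref{exist}(a). It is adapted and left-continuous in
$L^1(D)$. Let $\A_b$ be the set of strategies for which, almost surely,
$u(t)\ge0$ for all $t\in[0,T]$. Let $\A_b^+=\{\xi\in\A_b:\xi\ge0\}$.

\begin{problem}
Describe $\A_0$, and find the behaviour of
$V(b)=\inf_{\xi\in\A_b^+}\E\,\xi(Q)$ as $b\downarrow0$.
\end{problem}

We apply Section 2 with $\sigma=\beta\bar u$. For $t>0$, \eqref{mild} reads
\begin{equation}\label{mu}
u=b+Z+U\mu,\qquad\mu=\delta_0(dt)\,u_0\,dx+\alpha\bar u\,dt\,dx+\xi .
\end{equation}
If $u\ge0$, then $\E\Gamma(1)=|\beta|\,\B(u)$, where
\[
\B(u)=\E\int_0^T\!\!\int_{\partial D}\bar u\,dS\,dt .
\]
The next lemma shows that the space-mean has the required regularity, however
singular the control is.

\begin{lemma}\label{reg}
Let $u=b+P_tu_0+\K u+U\xi+U\eta$, where $\xi$ is a strategy and $\eta\ge0$ is
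an adapted measure with $U\eta\in C(\overline Q)$. Then
\[
\nn{\beta\bar u}\le
C\Big(1+\E\sup_t|u(t)|_1+\E|\xi|(Q)+\E\sup U\eta\Big).
\]
In particular, the state of a strategy $\xi$ satisfies
$\nn{\beta\bar u}\le C(1+\E|\xi|(Q))$.
\end{lemma}

\begin{proof}
We use the elementary bounds
\[
|\bar f|_\infty\le C|f|_1,\qquad|\bar f|_\Lip\le C|f|_\infty,\qquad
|\bar f|_\Lip\le C|\nabla f|_1\quad\text{for }f\in W_0^{1,1}(D).
\]
Write $u=b+Z+U\mu+w$, with $\mu$ as in \eqref{mu} and $w=U\eta$. The constant
$b$ contributes at most $C$. Lemma \ref{conv}, with $p=1$ and $\gamma=1/2$,
bounds the contribution of $Z$.

For $U\mu$, set $p_s=0$ for $s\le0$. By \eqref{gauss}, uniformly in $y$,
\begin{gather*}
|p_s(\cdot,y)|_1\le1,\qquad\int_0^T|\nabla p_s(\cdot,y)|_1\,ds\le C,\\
\int_0^T|p_s(\cdot,y)-p_{s-h}(\cdot,y)|_1\,ds\le Ch^{1/4}.
\end{gather*}
So $U\mu$ contributes at most $C\E|\mu|(Q)$.

For $w$, only the time increments with $h<T$ need an argument. Let $E$ be $D$
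or one of the sets $(x+K_\theta)\cap D$. Then
\[
|P_h\one_E-\one_E|_1
\le2\int_E\mathbf P_y(X\text{ leaves }E\text{ by time }h)\,dy\le C\sqrt h,
\]
because the points of $E$ within distance $r$ of $\partial E$ have volume at
most $Cr$. Since $P_h$ is symmetric, it follows that
$|\overline{P_hf}-\bar f|_\infty\le C\sqrt h\,|f|_\infty$. Moreover,
$w(t)\ge P_hw(t-h)$, so
\begin{align*}
\int_0^T|w(t)-P_hw(t-h)|_1\,dt
&=\int_0^T\!\!\int_Dw\,dx\,dt-\int_0^{T-h}\!\!\int_Dw\,P_h1\,dx\,dt\\
&\le C\sqrt h\,\sup w .
\end{align*}
These two estimates bound the time increments of $\bar w$. The last claim
follows from Theorem \ref{exist}(a).
\end{proof}

\begin{theorem}\label{rigid}
Up to almost sure equality, the only element of $\A_0$ is the immediate total
harvest $\xi=-\delta_0(dt)\,u_0(x)\,dx$.
\end{theorem}

\begin{proof}
This strategy gives $u(t)=0$ for $t>0$, so it belongs to $\A_0$.

Conversely, let $\xi\in\A_0$. By \eqref{mu}, $Z+U\mu^+\ge0$ and
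$\E\mu^+(Q)<\infty$. By Lemma \ref{reg}, Theorem \ref{nec} applies to $\mu^+$
for every small $\eps$. Letting $\eps\downarrow0$ gives $\B(u)=0$. Put
\[
D_n=\{x\in D:\dist(x,\partial D)<n\theta\}.
\]
Since $u\ge0$ and $\bar u(t)$ is continuous, $u=0$ a.e.\ on
$\Omega\times[0,T]\times D_1$.

Suppose that the same holds for $D_n$. For $f\in C_c^\infty(D)$, the weak form
of \eqref{mild} is
\begin{equation}\label{weak}
\begin{split}
\langle u(t),f\rangle=\langle u_0,f\rangle
&+\int_0^t\langle u,\tfrac12\Delta f+\alpha\bar f\rangle\,dr\\
&+\int_0^t\langle\bar u,f\rangle\,\beta\cdot dB(r)
+\int_{[0,t)\times D}f\,d\xi .
\end{split}
\end{equation}
If $f$ is supported in $D_n$, the left side vanishes for all $t>0$, by
left-continuity. The stochastic integral is then a continuous martingale of
finite variation, so it is zero. Since $\beta\ne0$, we get
$\langle\bar u,f\rangle=0$ a.e.\ on $\Omega\times[0,T]$.

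Using countably many $f$, we find that $\bar u=0$ on $D_n$ for a.e.\
$(\omega,t)$. As $u\ge0$, this forces $u=0$ a.e.\ on
$\Omega\times[0,T]\times D_{n+1}$. After finitely many steps $D_n=D$. Hence
$u(t)=0$ for all $t>0$, and \eqref{weak} identifies $\xi$.
\end{proof}

We next consider restocking only where the density is zero. Theorem
\ref{exist}(b) gives a unique continuous solution $(u^b,\eta^b)$ of
\[
u^b=b+P_tu_0+\K u^b+U\eta^b,\qquad u^b\ge0,\qquad\eta^b\ge0,\qquad
\int u^b\,d\eta^b=0,
\]
with the initial and boundary values of \eqref{model}.

\begin{theorem}\label{reflmodel}\leavevmode
\begin{description}
\item[(a)] Almost surely, $(u^0,\eta^0)$ satisfies \eqref{law}, and
$\eta^0([0,t)\times D)=\infty$ for every $t\in(0,T]$.
\item[(b)] For small $\eps$ we have $\eta^\eps\in\A_\eps^+$, and
$\E\,\eta^\eps(Q)\sim\kappa|\beta|\,\B(u^0)\sqrt{\log(1/\eps)}$ as
$\eps\downarrow0$.
\end{description}
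\end{theorem}

\begin{proof}
By Theorem \ref{exist}(b), all moments of $\sup u^b$ and $\sup U\eta^b$ are
bounded uniformly in $b$, and $\E\sup|u^b-u^0|\le Cb$. By Lemma \ref{reg},
$\nn{\beta\bar u^b}$ is also uniformly bounded. The measure $\eta^b$ is the
reflection measure of $g=-b-P_tu_0-\K u^b$. By \eqref{drift},
\[
|g+b+Z|\le C(1+\sup u^b)\,\phi .
\]

For $b=0$, Theorem \ref{suff}(i) gives \eqref{law}. The limit measure charges
every interval $[0,t)$, since $\bar u^0$ is continuous and $\bar u_0>0$ on
$\partial D$. This proves (a), and shows that $\B(u^0)>0$.

For $b=\eps$, Theorem \ref{suff}(ii) shows that $\E\eta^\eps(Q)<\infty$. It
also gives the upper bound in (b), on letting $\eps\downarrow0$ and then
$\gamma\uparrow1$. The lower bound follows from Theorem \ref{nec} applied to
\eqref{mu}, because $\E\mu(Q)\le\E\eta^\eps(Q)+C$.
\end{proof}

Restocking at one place changes the noise at neighbouring places, so we cannot
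assume that reflection is the cheapest strategy. The optimal cost is
determined by
\[
\Lambda(b)=\inf\{\B(u):u\text{ is the state of some }\xi\in\A_b^+\}.
\]
Let $u_*$ be the deterministic solution of \eqref{model} with $b=0$, $\xi=0$
and the noise removed.

\begin{theorem}\label{value}
The limit $\Lambda=\lim_{b\downarrow0}\Lambda(b)$ exists and satisfies
$0<\B(u_*)\le\Lambda\le\B(u^0)<\infty$. Moreover,
\[
\lim_{\eps\downarrow0}\frac{V(\eps)}{\sqrt{\log(1/\eps)}}
=\frac{\sqrt2}{\pi}\,|\beta|\,\Lambda .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the mean density.}
Let $\xi\in\A_b^+$. Taking expectations in \eqref{mild} gives
\[
\E u(t)=b+P_tu_0+\alpha\int_0^tP_{t-r}\,\E\bar u(r)\,dr+U(\E\xi)(t).
\]
All terms are nonnegative. Iterating gives $\E u\ge u_*$, so
$\Lambda(b)\ge\B(u_*)>0$. For small $b$, Theorem \ref{reflmodel} and its proof
give $\Lambda(b)\le\B(u^b)\le\B(u^0)+Cb$.

The same equation shows that $\E u(t+h)\ge P_h\E u(t)$. We can write
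\[
\B(u)=\int_0^T\langle\E u(t),\zeta\rangle\,dt,\qquad
\zeta(y)=\frac{S\big(\partial D\cap(y+K_\theta)\big)}{|K_\theta|}.
\]
The function $\zeta$ has a positive lower bound where
$\dist(y,\partial D)\le\theta/2$, and $P_h\zeta$ has one on the rest of $D$.
Hence
\[
\E\int_0^{T-h}|u(t)|_1\,dt
\le C_h\int_0^{T-h}\langle\E u(t),\zeta+P_h\zeta\rangle\,dt\le2C_h\,\B(u).
\]
On $[T-h,T]$ we use Theorem \ref{exist}(a). For small $h>0$ we obtain
\begin{equation}\label{obs}
\E\int_0^T|u(t)|_1\,dt\le C_h\,\B(u)+Ch\big(1+\E\xi(Q)\big).
\end{equation}

\emph{Step 2: the lower bound.}
Let $\xi\in\A_\eps^+$. Apply Theorem \ref{nec} to \eqref{mu}, and use Lemma
\ref{reg} and \eqref{obs}. This gives
\[
\big(1+Ch+C\ell^{-1/4}\big)\,\E\xi(Q)
\ge\big(\kappa|\beta|\sqrt\ell-C_h\big)\,\B(u)-C,
\]
with constants independent of $\xi$. Letting $\eps\downarrow0$ and then
$h\downarrow0$, we get
\begin{equation}\label{liminf}
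\liminf_{\eps\downarrow0}\ell^{-1/2}V(\eps)
\ge\kappa|\beta|\liminf_{\eps\downarrow0}\Lambda(\eps).
\end{equation}

\emph{Step 3: truncation of a strategy.}
Fix a small $b>0$ and a strategy $\xi\in\A_b^+$ with state $u$. Let
\[
\tau_n=T\wedge\inf\{t:\xi([0,t]\times D)>n\},\qquad
\xi_n=\one_{\{t<\tau_n\}}\,\xi,
\]
and let $u_n$ be the state of $\xi_n$. Then $\xi_n(Q)\le n$, and $u_n=u$ on
$[0,\tau_n]$. By Theorem \ref{exist}(a) and linearity, $\sup_t|u_n(t)|_1$ has
moments of all orders, and $\E\sup_t|u_n(t)-u(t)|_1\to0$.

The process $u_n$ may become negative after $\tau_n$, so we construct a
continuous lower bound for it. Put $z_n=\K(\one_{(\tau_n,T]}u_n)$. For
$t\le\tau_n$ we have $u_n-z_n=u\ge0$. For $t>\tau_n$,
\[
u_n(t)-z_n(t)=P_{t-\tau_n}u(\tau_n)+b(1-P_{t-\tau_n}1)\ge0 .
\]
Also $u_n\ge b+\K u_n$, by \eqref{mild}. Thus
\[
g_n=-\max\{b+\K u_n,\ z_n\}
\]
is continuous and adapted, equals $-b$ on $\partial_pQ$, and satisfies
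$u_n+g_n\ge0$. By Lemma \ref{conv}, $\sup|g_n|$ has moments of all orders, and
\[
\E\sup g_n^+\le\E\sup|z_n|
\le C\,\E\Big[\one_{\{\tau_n<T\}}\sup_t|u_n(t)|_1\Big]\longrightarrow0 .
\]

\emph{Step 4: lowering the boundary density from $b$ to $\eps$.}
For $\eps<b$, Theorem \ref{exist}(b) gives a pair $(v,\eta)$ with
\[
v=\eps-b+\K v+U\eta,\qquad v\ge g_n,\qquad\int(v-g_n)\,d\eta=0,
\]
and $\E\sup|v|\le C(b+\E\sup g_n^+)$. Then $u'=u_n+v$ is nonnegative and
satisfies
\[
u'=\eps+P_tu_0+\K u'+U\xi_n+U\eta,\qquad\B(u')\le\B(u)+Cb+c_n .
\]
Here $C$ does not depend on $b$, $\xi$ or $n$, and $c_n\to0$ does not depend
on $\eps$.

Take $\sigma=\beta\,\overline{u'}$. The measure $\eta$ is the reflection
measure of
\[
g_n-(\eps-b)-\K v\le-\eps-\K u'\le-\eps-Z .
\]
For fixed $b$, $\xi$ and $n$, Theorem \ref{exist} and Lemma \ref{reg} bound
$\nn\sigma$ and all moments of $\Sigma$, uniformly in $\eps$. So Theorem
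\ref{suff}(ii) shows that $\xi_n+\eta\in\A_\eps^+$, with state $u'$, and that
\[
V(\eps)\le n+\gamma^{-1}\kappa|\beta|\sqrt\ell\,\big(\B(u)+Cb+c_n\big)
+O(\ell^{1/4}).
\]
Let $\eps\downarrow0$, then $\gamma\uparrow1$ and $n\to\infty$. Taking the
infimum over $\xi$, we obtain
\[
\limsup_{\eps\downarrow0}\Lambda(\eps)\le\Lambda(b)+Cb,\qquad
\limsup_{\eps\downarrow0}\ell^{-1/2}V(\eps)
\le\kappa|\beta|\big(\Lambda(b)+Cb\big).
\]
Now take the lower limit as $b\downarrow0$. The first inequality shows that
$\Lambda$ exists. The second, together with \eqref{liminf}, completes the
proof.
\end{proof}

The following picture is heuristic and was not used in the proofs.
\begin{itemize}
\item Without control, the slope $u/\rho$ near the shore behaves like a
Brownian motion in the variable $\log(1/\rho)$, with variance
$\frac4\pi|\beta|^2\bar u^2$ per unit of that variable.
\item Restocking reflects this Brownian motion at zero. The mean slope at
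distance $\eps$ is then about $2\kappa|\beta|\bar u\sqrt{\log(1/\eps)}$.
\item Fish leave the lake at a rate equal to half the slope, and they have to
be replaced.
\end{itemize}

\begin{remark}
We do not know whether $\Lambda=\B(u^0)$. For weak noise, however, the two
bounds in Theorem \ref{value} are close. Indeed, $(u_*,0)$ solves
\eqref{refl} below with $g=0$ and
$y=P_tu_0-\int_0^tP_{t-r}\bar u_*(r)\,\beta\cdot dB(r)$. The constants in
Theorem \ref{exist} are uniform for $|\beta|\le1$, so
$\E\sup|u^0-u_*|\le C|\beta|$. Hence
\[
\Lambda=\int_0^T\!\!\int_{\partial D}\bar u_*\,dS\,dt+O(|\beta|)
\qquad\text{as }\beta\to0 .
\]
\end{remark}

\section{Existence and uniqueness for controlled and reflected space-mean
SPDEs}

The arguments of this section follow known lines. The reduction to a pathwise
obstacle problem is due to Nualart and Pardoux \cite{NP}, and the iteration in
the supremum norm follows Xu and Zhang \cite{XZ}. Of the results above, only
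Lemma \ref{conv} is used.

\begin{lemma}\label{obst}
Let $g$ be an obstacle. There is exactly one pair $(w,\eta)$ such that
$w\in C(\overline Q)$ vanishes on $\partial_pQ$, $\eta\ge0$ is a Radon measure
on $(0,T)\times D$, and
\[
w=U\eta\ge g,\qquad\int(w-g)\,d\eta=0 .
\]
Moreover, $w=Rg$.
\end{lemma}

\begin{proof}
First let $g$ be smooth on $\overline Q$ and negative on $\partial_pQ$. The
problem
\[
\min\{(\partial_t-\tfrac12\Delta)w,\ w-g\}=0,\qquad
w=0\ \text{ on }\partial_pQ,
\]
has a solution in $W_p^{1,2}$ for every $p<\infty$ \cite[Ch.~1, \S8]{Fr}.
It\^o's formula, with the first contact or exit time as optimal stopping time,
gives $w=Rg$.

A general obstacle is a uniform limit of such functions. By \eqref{R},
\begin{equation}\label{contr}
\sup_{[0,t]\times\overline D}|Rg-Rg'|\le\sup_{[0,t]\times\overline D}|g-g'| .
\end{equation}
So $w=Rg$ is continuous, vanishes on $\partial_pQ$, and satisfies $w\ge g$.
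The distribution $\eta=(\partial_t-\frac12\Delta)w$ is nonnegative and vanishes
on the open set $\{w>g\}$.

Extend $g$ past $T$, constant in time. The Riesz decomposition theorem
\cite{Wa} gives $w=U\eta+h$, where $h$ solves the heat equation and
$0\le h\le w$. The maximum principle gives $h=0$.

If $(w',\eta')$ is another solution, then $\eta$ vanishes on $\{w>w'\}$. So
$w-w'$ is a subsolution on this set, which is therefore empty by the maximum
principle. By symmetry $w=w'$, and then $\eta=\eta'$.
\end{proof}

Let $\Sp^p$ be the space of adapted continuous random fields on $\overline Q$
with $\|v\|_{\Sp^p}=\|\sup|v|\|_p<\infty$.

\begin{theorem}[Existence and uniqueness]\label{exist}
Let $1\le p<\infty$.
\begin{description}
\item[(a)] For every strategy $\xi$, equation \eqref{mild} has a unique
solution with $u-U\xi\in\Sp^1$. It is linear in $(b,u_0,\xi)$, and
\[
\big\|\sup_t|u(t)|_1\big\|_p
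\le C\big(b+|u_0|_\infty+\big\||\xi|(Q)\big\|_p\big).
\]
If two strategies agree on $[0,\tau)$ for a stopping time $\tau$, their states
agree on $[0,\tau]$.
\item[(b)] Let $y,g\in\Sp^p$, with $g\le y$ on $\partial_pQ$. There is a
unique pair $(v,\eta)$, with $v\in\Sp^p$ equal to $y$ on $\partial_pQ$ and
$\eta\ge0$ an adapted Radon measure on $(0,T)\times D$, such that
\begin{equation}\label{refl}
v=y+\K v+U\eta,\qquad v\ge g,\qquad\int(v-g)\,d\eta=0 .
\end{equation}
The map $y\mapsto v$ is Lipschitz in $\Sp^p$, and
\[
\|v\|_{\Sp^p}+\|U\eta\|_{\Sp^p}
\le C\big(\|y\|_{\Sp^p}+\|g^+\|_{\Sp^p}\big).
\]
\end{description}
\end{theorem}

\begin{proof}
Let $v$ be a predictable $L^1(D)$-valued process, and let $h>0$. We use
$|\bar v|_\infty\le C|v|_1$, Lemma \ref{conv} and Young's inequality to get
\begin{equation}\label{Kest}
\begin{split}
\Big\|\sup_{[0,t]\times\overline D}|\K v|\Big\|_p
&\le C\Big\|\Big(\int_0^t|v(r)|_1^q\,dr\Big)^{1/q}\Big\|_p\\
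&\le h\Big\|\sup_{r\le t}|v(r)|_1\Big\|_p
+C_h\int_0^t\big\||v(r)|_1\big\|_p\,dr .
\end{split}
\end{equation}
Give $\Sp^p$ the equivalent norm
\[
\sup_{t\le T}e^{-ct}\Big\|\sup_{[0,t]\times\overline D}|v|\Big\|_p .
\]
If we choose $h$ small and then $c$ large, $\K$ has operator norm at most
$1/4$.

(a) The equation for $v=u-U\xi$ is
\[
v=b+P_tu_0+\K U\xi+\K v .
\]
Since $|U\xi(t)|_1\le|\xi|(Q)$, \eqref{Kest} bounds $\K U\xi$ in $\Sp^p$.
Inverting $I-\K$ gives existence, uniqueness, linearity and the estimate. For
the last claim, apply \eqref{Kest} and Gronwall's lemma to the difference of
the two states multiplied by $\one_{[0,\tau]}$.

(b) By Lemma \ref{obst}, the problem is equivalent to
\[
v=y+\K v+R(g-y-\K v).
\]
By \eqref{contr}, the right side is adapted and is a contraction in $v$ with
constant $1/2$. It is also Lipschitz in $y$. This gives existence, uniqueness
and the Lipschitz dependence. The estimate follows because, on
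$[0,t]\times\overline D$, the last term is at most the supremum of
$g^++|y|+|\K v|$ over that set. Finally, $U\eta$ is adapted and
$\eta=(\partial_t-\frac12\Delta)U\eta$. Since the filtration is
right-continuous, $\eta$ is adapted.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHO1} N. Agram, A. Hilbert and B. {\O}ksendal, SPDEs with space-mean
dynamics. arXiv:1807.07303, version dated 7 December 2018.
\bibitem{AHO2} N. Agram, A. Hilbert and B. {\O}ksendal, Singular control of
SPDEs with space-mean dynamics. arXiv preprint, version dated 3 May 2019.
\bibitem{Bu} D. L. Burkholder, Distribution function inequalities for
martingales. \emph{Ann. Probab.} 1 (1973), 19--42.
\bibitem{DMZ} L. Denis, A. Matoussi and J. Zhang, The obstacle problem for
quasilinear stochastic PDEs: analytical approach. \emph{Ann. Probab.} 42
(2014), 865--905.
\bibitem{Fl} F. Flandoli, Dirichlet boundary value problem for stochastic
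parabolic equations: compatibility relations and regularity of solutions.
\emph{Stochastics Stochastics Rep.} 29 (1990), 331--357.
\bibitem{Fr} A. Friedman, \emph{Variational Principles and Free-Boundary
Problems}. Wiley, 1982.
\bibitem{Ge} M. Gerencs\'er, Boundary regularity of stochastic PDEs.
\emph{Ann. Probab.} 47 (2019), 804--834.
\bibitem{Kr} N. V. Krylov, A $W_2^n$-theory of the Dirichlet problem for SPDEs
in general smooth domains. \emph{Probab. Theory Related Fields} 98 (1994),
389--421.
\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc.,
1968.
\bibitem{Mi} A. Milian, Comparison theorems for stochastic evolution
equations. \emph{Stochastics Stochastics Rep.} 72 (2002), 79--108.
\bibitem{NP} D. Nualart and \'E. Pardoux, White noise driven quasilinear SPDEs
with reflection. \emph{Probab. Theory Related Fields} 93 (1992), 77--89.
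\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed. Springer, 1999.
\bibitem{Wa} N. A. Watson, \emph{Introduction to Heat Potential Theory}. Amer.
Math. Soc., 2012.
\bibitem{XZ} T. Xu and T. Zhang, White noise driven SPDEs with reflection:
existence, uniqueness and large deviation principles. \emph{Stochastic
Process. Appl.} 119 (2009), 3453--3470.
\bibitem{Za} L. Zambotti, Occupation densities for SPDEs with reflection.
\emph{Ann. Probab.} 32 (2004), 191--215.
\end{thebibliography}
\end{document}
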